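# UNEQUAL ATOMS IN THE CONSTRAINED LYAPUNOV CONVEXITY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a finite nonnegative measure, and let the sets $S_1,\dots,S_k$ satisfy one fixed Boolean constraint at almost every point. We estimate the distance between the range of $(\mu(S_1),\dots,\mu(S_k))$ and its convex hull. For every constraint and every norm, the distance produced by $N$ atoms of mass at most one is at most $O(\log\log N)$ times the largest distance produced by at most $N$ unit atoms. For suitable norms this order is attained. If the constraint is totally unimodular and $k\ge2$, the distance in the maximum norm is at most $4\log^*k$ times the largest mass of an atom, and the approximation can be made without increasing a given linear cost.

2020 Mathematics Subject Classification. 28B05, 52A27, 90C10, 90C48.

## 1. Introduction

Optimality conditions for set functions rest on the Lyapunov convexity theorem. Dorosiewicz [4] uses it in a constrained form, in which the characteristic functions of $S_1,\dots,S_k$ solve a totally unimodular system or, more generally, take their values in a prescribed subset of $\{0,1\}^k$. For a nonatomic measure the range $W$ of $(\mu(S_1),\dots,\mu(S_k))$ is then compact and convex. With atoms only compactness survives, and the multiplier rule of [4, Corollary 5.5] keeps the atoms fixed. In applications such as traffic assignment, atoms are indivisible loads of different sizes, and they have to be allocated too. It is therefore important to know how far $W$ is from being convex.

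For equal atoms this is a question about integer decompositions, and combinatorial theorems often answer it. We determine, up to a constant factor, how much worse unequal atoms can be. The measure is scalar and nonnegative, and the constraint is the same at all points, except in Corollary 5.4. Let $\alpha$ be the largest mass of an atom. Let $n\ge2$ be an integer which is at least the smaller of $k$ and the number of atoms. We write $\log$ for $\log_2$, and $\log^*n$ for the number of logarithms needed to bring $n$ down to at most $1$.

- For any constraint and any norm, every point of $\operatorname{conv}W$ is within $4(\lceil\log\log n\rceil+4)\alpha\beta_n$ of $W$. Here $\beta_n$ is the largest such distance for counting measures on at most $n$ points (Theorem 5.1).
- As a function of the number of atoms, the double logarithm cannot be improved. The examples use partitions and specially constructed norms (Theorem 5.2).
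- For totally unimodular constraints and the maximum norm, the distance is at most $4\alpha\log^*n$, even if a given linear cost must not increase (Theorem 5.3).

The classical estimates are the Shapley–Folkman theorem [12] and the theorem of Elton and Hill [5]; see also the survey [7]. They apply to arbitrary summands and grow like a power of the dimension. For equal atoms and totally unimodular constraints, the bound $\alpha$ follows from [2, 8].

For unequal atoms the closest work concerns unsplittable flows with one source. One-sided errors of at most $\alpha$ were obtained in [3] and, for acyclic networks, in [10]. In acyclic networks, two-sided errors $O(\alpha)$ are known when the demands divide one another [10] or the network is planar [13]. A recent preprint [15] gives two-sided errors $O(\alpha\log N)$ for $N$ demands, with costs. These results allow many sinks. Theorem 5.3 covers only a common sink, but in that case it replaces $\log N$ by $\log^*N$, and it holds for every totally unimodular system.

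Rounding sizes up to a few values is standard in bin packing and in flow problems [6, 11]. The additional step here is to hand the unused capacity to a small, simpler family of atoms, and to iterate.

Section 2 contains the definitions. Sections 3 and 4 prepare the tools. The three theorems are proved in Section 5, together with consequences for optimization problems.

## 2. Constrained ranges and their defect

Let $(X,M,\mu)$ be a space with a finite nonnegative measure. Up to null sets it has at most countably many atoms. We denote their largest mass by $\alpha$, with $\alpha=0$ if there are none.

Fix a nonempty set $V\subset\{0,1\}^k$ and put $P=\operatorname{conv}V$. An element $S=(S_1,\dots,S_k)\in M^k$ is *admissible* if $\chi_S(x)\in V$ for almost all $x$. Put

$$\mu(S)=(\mu(S_1),\dots,\mu(S_k)),\qquad W=\{\mu(S):S\text{ is admissible}\}.$$

We also fix a norm on $\mathbb R^k$ and a linear functional $\varphi$, called the cost. The choice $\varphi=0$ is allowed.

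A *list* is a finite sequence $a=(a_1,\dots,a_m)$ of positive numbers. Its total is denoted by $|a|$, and $a\cup b$ denotes concatenation. The order of the entries plays no role.

**Definition 2.1.** The *defect* of a list $a$ is

$$\Delta(a)=\sup_{y\in P}\ \min\Big\{\|\xi\|:\ \xi=\sum_i a_iv_i-|a|y,\ \ v_i\in V,\ \ \varphi(\xi)\le0\Big\}. \tag{2.1}$$

The empty list has defect zero. We denote by $\beta_n$ the largest defect of a list consisting of at most $n$ ones.

The set in (2.1) is nonempty, since all $v_i$ may be taken to minimize $\varphi$. For $\varphi=0$, the defect is the Hausdorff distance between $W$ and $\operatorname{conv}W$ for the purely atomic measure with masses $a_i$. The definition makes sense for any nonempty compact subset $V$ of a finite-dimensional normed space.

**Definition 2.2.** The constraint $V$ is *totally unimodular* if $V=\{v\in\{0,1\}^k:Cv\le d\}$, where $C$ is a totally unimodular matrix and $d$ is integral. Equations are included as pairs of inequalities.

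We use the Hoffman–Kruskal theorem [8]: a polytope defined by a totally unimodular matrix and an integral right-hand side has integral vertices. In particular, $P=\{y\in[0,1]^k:Cy\le d\}$ in Definition 2.2.

**Example 2.3.** The constraint $V=\{e_1,\dots,e_k\}$, which says that $S$ is a partition of $X$ up to null sets, is totally unimodular. So are systems of inclusions $S_i\subset S_j$, the set of permutation matrices, and the set of paths between two vertices of an acyclic network.

## 3. Some properties of the defect

**Lemma 3.1.** *The defect has the following properties.*

(1) *$\Delta(ta)=t\Delta(a)$ for $t>0$.*

(2) *If $a'$ arises from $a$ by replacing disjoint groups of entries by their sums, then $\Delta(a)\le\Delta(a')$.*

(3) *If $w_i\ge a_i$ for all $i$ and $|w|-|a|\le|b|$, then*

$$\Delta(a\cup b)\le\Delta(w)+\Delta(b). \tag{3.1}$$

*In particular, $\Delta(a\cup b)\le\Delta(a)+\Delta(b)$.*

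**Proof.** Part (1) is immediate. For (2), give the same point of $V$ to all members of a group.

In (3) we may assume that $b$ is nonempty. Let $y\in P$. Choose $v_i\in V$ such that $\xi=\sum w_iv_i-|w|y$ satisfies $\|\xi\|\le\Delta(w)$ and $\varphi(\xi)\le0$. Consider

$$r=\sum_i(w_i-a_i)v_i+(|a|+|b|-|w|)\,y.$$

Its coefficients are nonnegative and add up to $|b|$, so $r\in|b|P$. Hence there are $u_j\in V$ such that $\xi'=\sum b_ju_j-r$ satisfies $\|\xi'\|\le\Delta(b)$ and $\varphi(\xi')\le0$. Now

$$\sum a_iv_i+\sum b_ju_j-(|a|+|b|)y=\xi+\xi',$$

which proves (3.1). The last assertion is the case $w=a$. □

The next lemma reduces general measures to short lists of comparable masses.

**Lemma 3.2.** *Let $n$ be at least the smaller of $k$ and the number of atoms of $\mu$. Suppose that $\Delta(a)\le K$ for every list of at most $n$ entries from $(1/2,1]$. Then $\operatorname{conv}W=\mu(X)P$, and for every $x$ in this set there is an admissible $S$ with*

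$$\|\mu(S)-x\|\le2\alpha K,\qquad\varphi(\mu(S))\le\varphi(x).$$

**Proof.** Let $a_1,a_2,\dots$ be the masses of the atoms, and let $a_0$ be the mass of the nonatomic part. The function $\chi_S$ is almost everywhere constant on each atom. The nonatomic part can be divided into finitely many sets of any prescribed masses with total $a_0$. Therefore

$$W=a_0P+\Big\{\sum_{i\ge1}a_iv_i:v_i\in V\Big\}.$$

This set is a continuous image of a product of compact sets, so it is compact. Also $\mu(X)V\subset W\subset\mu(X)P$, which identifies the convex hull.

Any list of at most $n$ entries from $(0,\alpha]$ splits into sublists with entries in $(2^{-j-1}\alpha,2^{-j}\alpha]$, $j\ge0$. By Lemma 3.1 its defect is at most $\sum_j2^{-j}\alpha K=2\alpha K$.

Write $x=\mu(X)y$ with $y\in P$, and consider the first $m$ atoms. The Shapley–Folkman lemma [12] gives

$$(a_1+\dots+a_m)y=\sum_{i\le m}a_iy_i,\qquad y_i\in P,$$

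where $y_i\in V$ outside a set $I$ of at most $k$ indices. Thus $|I|\le n$. The vector $\sum_{i\in I}a_iy_i$ lies in $(\sum_{i\in I}a_i)P$. We can therefore replace it by some $\sum_{i\in I}a_iv_i$, $v_i\in V$, with error at most $2\alpha K$ and no increase of cost.

Let the nonatomic part contribute $a_0y$, and give a minimizer of $\varphi$ on $V$ to every remaining atom. The resulting point of $W$ costs at most $\varphi(x)$ and lies within $2\alpha K+\operatorname{diam}P\sum_{i>m}a_i$ of $x$. If there are finitely many atoms, take all of them. Otherwise let $m\to\infty$ and use the compactness of $W$. □

## 4. Special lists of masses

The first lemma finds a large sublist of small defect.

**Lemma 4.1.** *Let $D$ be a positive integer. Suppose that $a$ has $q\le n$ entries, all of them multiples of $1/D$ in $(1/2,1]$. Then $a$ has a sublist $b$ with*

$$|b|\ge q/\sqrt{8D},\qquad\Delta(b)\le2\beta_n.$$

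**Proof.** Let $q_t$ be the multiplicity of the value $t$, and let $m=\max_tq_t$. Sums of two values are multiples of $1/D$ in $(1,2]$, so there are at most $D$ of them. Hence $\sum_tq_tq_{\sigma-t}\ge q^2/D$ for some $\sigma\le2$. Put

$$p=\sum_{t\ne\sigma/2}\min(q_t,q_{\sigma-t}).$$

Since $q_tq_{\sigma-t}\le m\min(q_t,q_{\sigma-t})$, we have $m(p+m)\ge q^2/D$. Thus $\max(m,p)\ge q/\sqrt{2D}$.

If $m\ge p$, let $b$ consist of $m$ equal entries. Otherwise let $b$ consist of $p$ entries forming $p/2$ pairs with sum $\sigma$. In both cases Lemma 3.1(1), (2) gives $\Delta(b)\le2\beta_n$. The bound on $|b|$ holds because the entries exceed $1/2$. □

For totally unimodular constraints, lists with few distinct values have small defect. The splitting step in the following proof is the classical one behind equitable colourings and integer decompositions [2, 14].

**Lemma 4.2.** *Let $V$ be totally unimodular, and use the maximum norm. Suppose that the entries of $w$ are at most $1$, lie in an interval of length $\delta$, and take at most $2^l$ distinct values, where $l\ge0$ is an integer. Then $\Delta(w)\le1+l\delta$.*

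**Proof.** Let $z\in mP$ be integral, and let $m=m_1+m_2$ with positive integers $m_1,m_2$. Consider the polytope

$$\{u:\ u\in m_1P,\ \ z-u\in m_2P,\ \ \lfloor m_1z/m\rfloor\le u\le\lceil m_1z/m\rceil\}.$$

It contains $m_1z/m$. Its constraint matrix consists of rows of $\pm C$ and $\pm I$, and its right-hand side is integral. Minimizing $\varphi$ over it, we obtain integral vectors

$$z_1=\frac{m_1}{m}z+\xi\in m_1P,\qquad z_2=\frac{m_2}{m}z-\xi\in m_2P,\qquad\|\xi\|_\infty\le1,\quad\varphi(\xi)\le0. \tag{4.1}$$

Repeating this step shows that $z$ is a sum of $m$ points of $V$.

Let $w$ have $m$ entries and mean $\bar w$. We claim that for every integral $z\in mP$ there are $v_i\in V$ such that $\sum w_iv_i-\bar wz$ has norm at most $l\delta$ and nonpositive cost. We use induction on $l$.

If all entries are equal, any decomposition of $z$ will do. Otherwise split $w$ into a heavier and a lighter part, each with at most $2^{l-1}$ distinct values. Let their sizes be $m_1,m_2$ and their means $\bar w_1>\bar w_2$. They lie in intervals whose lengths satisfy $\delta_1+\delta_2\le\delta$. With $z_1,z_2$ from (4.1),

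$$\bar w_1z_1+\bar w_2z_2-\bar wz=(\bar w_1-\bar w_2)\xi.$$

This vector has norm at most $\delta$ and nonpositive cost. Applying the induction hypothesis to both parts gives a total error of at most $\delta+(l-1)(\delta_1+\delta_2)\le l\delta$. This proves the claim.

Finally, let $y\in P$. The integral polytope $\{z\in mP:\lfloor my\rfloor\le z\le\lceil my\rceil\}$ has a vertex $z$ with $\varphi(z)\le\varphi(my)$. Since $\|\bar wz-|w|y\|_\infty\le1$, the lemma follows from the claim. □

For the lower bound we need a list in which small groups rarely have nearly equal sums.

**Lemma 4.3.** *There is a constant $\kappa\ge1$ such that, for infinitely many $N$, some list of $N$ entries from $(1/2,1]$ has the following property. Let $g\ge1$ be an integer and $1/N\le\varepsilon\le1$. If a family of index sets has members of size at most $g$, and the corresponding sums all lie in one interval of length $2\varepsilon$, then its union has at most*

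$$2\,\varepsilon^{1/(\kappa g^3)}N \tag{4.2}$$

*elements.*

**Proof.** For $h\ge1$, let $g_h$ be the largest integer whose cube divides $h$. Put

$$Q_h=8g_h,\qquad\lambda_0=\tfrac12,\qquad\lambda_h=\lambda_{h-1}Q_h^{-(2g_h+1)}.$$

At most $h/g^3$ of the numbers $g_1,\dots,g_h$ are equal to $g$. Hence

$$\lambda_h\ge2^{-\kappa h}\quad(h\ge1),\qquad\text{where }\kappa=1+\sum_{g\ge1}\frac{(2g+1)\log(8g)}{g^3}.$$

Fix $H\ge1$. The indices are the sequences $x\in\prod_{h\le H}\{1,\dots,2g_h\}$, and the entries are

$$a_x=\frac12+\sum_{h=1}^H\lambda_{h-1}Q_h^{-x_h}.$$

The terms after the $h$th add up to at most $\lambda_h/4$. In particular, $a_x\in(1/2,1]$. The number $N$ of entries satisfies $2^H\le N\le1/\lambda_H\le2^{\kappa H}$.

Consider an integer $h\ge1$ with $g^3\mid h$ and $h\le\kappa^{-1}\log(1/\varepsilon)$. Then $h\le H$, $g_h\ge g$ and $\lambda_h\ge\varepsilon$. Put $\tau=Q_h\lambda_h$. For a set $G$ of at most $g$ indices,

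$$\sum_{x\in G}a_x=\tau\,m(G)+r(G),\qquad0\le r(G)\le g\lambda_h/4\le\tau/32,$$

where $m(G)$ is an integer and $r(G)$ collects the terms after the $h$th.

The constant $1/2$ and the terms before the $h$th are multiples of $\lambda_{h-1}=\tau Q_h^{2g_h}$. Since $g<Q_h$, the last $2g_h$ digits of $m(G)$ in base $Q_h$ count the $x\in G$ with $x_h=1,\dots,2g_h$.

Two sums from our family differ by at most $2\varepsilon\le\tau/4$, so they have the same $m(G)$. Consequently all members of the family use the same set of values of $x_h$. This set contains at most $g$ of the $2g_h$ possible values, hence at most half of them.

There are $\lfloor\log(1/\varepsilon)/(\kappa g^3)\rfloor$ such integers $h$. The index set is a product, so each of them contributes a factor of at most $1/2$. This gives (4.2). □

The last lemma is known from [1]. A short proof is included.

**Lemma 4.4.** *For all positive integers $N,s$ there is a finite directed graph without closed walks of length $1,\dots,N$, in which any set of at most $s$ vertices receives arcs from one common vertex.*

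**Proof.** Fix a finite set with more than $s+\dots+s^N$ elements. The vertices are the sequences $F=(F_0,\dots,F_N)$ of its subsets such that $|F_0|=1$, and $|F_j|\le s^j$ and $F_0\cap F_j=\emptyset$ for $j\ge1$. Draw an arc $F\to F'$ if $F'_{j-1}\subset F_j$ for $j=1,\dots,N$.

A closed walk of length $j\le N$ through $F$ would give $F_0\subset F_j$, which is excluded. Given at most $s$ vertices $F'$, let $F_j$ be the union of their sets $F'_{j-1}$ for $j\ge1$, and let $F_0$ consist of an element outside these unions. Then $F$ sends an arc to each of them. □

## 5. Distance from convexity and optimization problems

Throughout this section, $n\ge2$ is an integer which is at least the smaller of $k$ and the number of atoms of $\mu$.

**Theorem 5.1.** *Let the constraint $V$, the norm and the cost $\varphi$ be arbitrary, and let $\beta_n$ be defined from them as in Definition 2.1. For every $x\in\operatorname{conv}W$ there is an admissible $S$ such that $\varphi(\mu(S))\le\varphi(x)$ and*

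$$\|\mu(S)-x\|\le4\big(\lceil\log\log n\rceil+4\big)\,\alpha\,\beta_n. \tag{5.1}$$

**Proof.** Put $D_j=2^{2^j+3}$, so that $8D_{j+1}=D_j^2$. Let $f_j$ be the largest defect of a list of at most $n$ multiples of $1/D_j$ from $(1/2,1]$.

For $j=0$ the possible values are $9/16,\dots,16/16$, and they add up to less than $7$. Treating each value separately gives $f_0\le7\beta_n$.

Consider a list with $q\le n$ entries which are multiples of $1/D_{j+1}$ in $(1/2,1]$. By Lemma 4.1 it has a sublist $b$ with $|b|\ge q/D_j$ and $\Delta(b)\le2\beta_n$. Round the other entries up to multiples of $1/D_j$. They stay in $(1/2,1]$, and their total increases by at most $q/D_j\le|b|$. By (3.1),

$$f_{j+1}\le f_j+2\beta_n.$$

Hence $f_j\le(2j+7)\beta_n$.

Now take any nonempty list of at most $n$ entries from $(1/2,1]$, and put $j=\lceil\log\log n\rceil$. Then $D_j\ge8n$. Let $b$ consist of one entry, and round the others up to multiples of $1/D_j$. The increase is at most $1/8<|b|$. By (3.1) the list has defect at most $f_j+\beta_n\le(2j+8)\beta_n$. Lemma 3.2 finishes the proof. □

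**Theorem 5.2.** *There is a constant $c_0>0$ such that, for infinitely many $N$, some list $a$ of $N$ entries from $(1/2,1]$ has the following property. For every integer $L\ge N$ there are an integer $k$ and a norm on $\mathbb R^k$ such that, for $V=\{e_1,\dots,e_k\}$ and $\varphi=0$,*

$$\beta_L\le5,\qquad\Delta(a)\ge c_0\log\log N.$$

*In particular, the order $\log\log n$ in (5.1) cannot be lowered.*

**Proof.** Let $a$ be a list from Lemma 4.3, with $N$ large. We first work with a compact set $U$ in a finite-dimensional normed space $E$, and pass to partitions at the end.

*Step 1. The construction.* Put $R=NL$, and take the graph $\Gamma$ of Lemma 4.4 with $s=R(R+1)$. A *block* is a pair $r=(\gamma,m)$, where $\gamma$ is a vertex of $\Gamma$ and $1\le m\le L$. To this block we attach its own set $B_r$ of $m$ coordinates. Write $(\gamma,m)\to(\gamma',m')$ if $\gamma\to\gamma'$. This relation has no cycles of length at most $N$.

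Let $E=\prod_r\mathbb R^{B_r}$, with unit vectors $e_p$. For $u\in E$, let $u_r$ be its part in block $r$, and let $|\cdot|_1$ denote the $\ell_1$ norm. Define the norms

$$|u_r|_*=\min_{\sigma\in\mathbb R}\big(|\sigma|+|u_r-\sigma\mathbf 1|_1\big),\qquad\|u\|=\max_{|J|\le N}\sum_{r\in J}|u_r|_*,$$

where $J$ runs over sets of blocks.

Let $U$ consist of all vectors $e_p+t$, where $p\in B_r$ for some $r$ and

$$t\ge0,\qquad|t|_1\le R,\qquad|t_{r'}|_1\le1\text{ for all }r',\qquad t_{r'}=0\text{ unless }r\to r'.$$

The set $U$ is compact. Since $r\not\to r$, every $y\in\operatorname{conv}U$ satisfies $y\ge0$, $|y|_1\le R+1$, and $|y_r|_1\le1$ for all $r$.

*Step 2. Equal masses.* Let $y\in\operatorname{conv}U$ and $1\le m\le L$. At most $s$ blocks $r'$ have $|y_{r'}|_1>1/R$. Choose a block $r=(\gamma,m)$ with $r\to r'$ for all of them. Let $t$ equal $\frac{R}{R+1}y$ on these blocks and zero elsewhere. The $m$ vectors $e_p+t$, $p\in B_r$, belong to $U$, and

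$$\sum_{p\in B_r}(e_p+t)-my=\mathbf 1_{B_r}+m(t-y).$$

The first term has norm at most $1$. Every block of the second has $\ell_1$ norm at most $m/R\le1/N$, so this term also has norm at most $1$. Thus $\beta_L\le2$ for the set $U$.

*Step 3. Reduction to a packing problem.* Take any points $v_i=e_{p_i}+t_i\in U$, and put

$$u=\sum_ia_iv_i,\qquad K=\max(1,\|u\|).$$

We will show that $K\ge c\log\log N$ for an absolute constant $c>0$.

Let $\omega(p)=\sum_{i:p_i=p}a_i$ be the *load* of the coordinate $p$, and let $m_r$ be the total load of block $r$. At most $N$ blocks have positive load, and only these are considered below. They can be ordered so that $r$ comes after $r'$ whenever $r\to r'$. The vector $u_r-\omega_r=\sum_ia_i(t_i)_r$ is then nonnegative, and its $\ell_1$ norm is at most the total load of the blocks after $r$.

Choose $\sigma_r$ attaining $|u_r|_*$, and put $\eta_r=|u_r-\sigma_r\mathbf 1|_1$. Then $\sum_r(|\sigma_r|+\eta_r)\le K$.

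If $\sigma_r\le1/4$, every $p\in B_r$ with positive load satisfies $u(p)-\sigma_r\ge\omega(p)/2$. So $m_r\le2\eta_r$, and all such blocks together have load at most $2K$.

Number the remaining blocks $1,\dots,T$ in their order, and put

$$\theta_r=(3K+m_r+\dots+m_T)/N\qquad(1\le r\le T+1).$$

The preceding observations give

$$\theta_1>\frac12,\qquad\theta_{T+1}=\frac{3K}N,\qquad|\omega_r-\sigma_r\mathbf 1|_1\le N\theta_{r+1}\quad(1\le r\le T). \tag{5.2}$$

*Step 4. The lower bound.* Fix $r\le T$, and suppose that $\theta_{r+1}\le1$. Put $\varepsilon=\theta_{r+1}^{1/2}\in[1/N,1]$ and $g=\lfloor2\sigma_r+2\rfloor$.

A coordinate $p\in B_r$ with $|\omega(p)-\sigma_r|\le\varepsilon$ carries at most $g$ entries of $a$. By Lemma 4.3, such coordinates have total load at most $2\varepsilon^{1/(\kappa g^3)}N$. Every other $p\in B_r$ satisfies $\omega(p)\le(\sigma_r/\varepsilon+1)|\omega(p)-\sigma_r|$. By (5.2),

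$$\theta_r\le\Big(\frac{\sigma_r}\varepsilon+2\Big)\theta_{r+1}+2\varepsilon^{1/(\kappa g^3)}\le(\sigma_r+4)\,\theta_{r+1}^{1/(2\kappa g^3)}.$$

Put $\Lambda_r=1+\max\{0,\ln(1/\theta_r)\}$. Taking logarithms, we obtain

$$\Lambda_{r+1}\le2\kappa g^3\big(\Lambda_r+\ln(\sigma_r+4)\big)\le2\kappa(2\sigma_r+2)^3(\sigma_r+4)\Lambda_r\le e^{\kappa'\sigma_r}\Lambda_r.$$

The last inequality holds with an absolute constant $\kappa'$ because $\sigma_r>1/4$. If $\theta_{r+1}>1$, then $\Lambda_{r+1}=1$, and $\Lambda_{r+1}\le e^{\kappa'\sigma_r}\Lambda_r$ holds trivially.

Multiply these inequalities. Since $\Lambda_1\le2$ and $\sum_{r\le T}\sigma_r\le K$, we get

$$\ln\frac N{3K}\le\Lambda_{T+1}\le2e^{\kappa'K}.$$

For large $N$ this implies $\|u\|=K\ge c\log\log N$.

The graph $\Gamma$ has more than $s$ vertices, so there are at least $N^2$ blocks. Let $y_0$ be the average of $N^2$ unit vectors from different blocks. Then $y_0\in\operatorname{conv}U$ and $\||a|y_0\|\le1$. Therefore

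$$\Big\|\sum_ia_iv_i-|a|y_0\Big\|\ge c\log\log N-1\qquad\text{for all }v_i\in U. \tag{5.3}$$

*Step 5. Passage to partitions.* Let $u^1,\dots,u^k\in U$ be a $1/L$-net of $U$ which contains all the vectors $e_p$. Define a norm on $\mathbb R^k$ by

$$\|z\|'=\Big\|\sum_jz_ju^j\Big\|+\frac{|z|_1}L.$$

Let $y$ be a point of the standard simplex, and let $m\le L$. Apply Step 2 to $\sum_jy_ju^j$, and replace the $m$ resulting points by points of the net. The first term of the error is at most $2+m/L\le3$. The second is at most $2m/L\le2$. So $\beta_L\le5$.

Finally, $y_0=\sum_jy_ju^j$ for some $y$ in the simplex. Hence (5.3) gives $\Delta(a)\ge c\log\log N-1$. The theorem follows with $c_0=c/2$. □

For totally unimodular constraints and the maximum norm, the double logarithm can be replaced by a much smaller factor.

**Theorem 5.3.** *Let $V$ be totally unimodular. For every $x\in\operatorname{conv}W$ and every linear cost $\varphi$ there is an admissible $S$ such that $\varphi(\mu(S))\le\varphi(x)$ and*

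$$|\mu(S_j)-x_j|\le4\,\alpha\log^*n\qquad(j=1,\dots,k). \tag{5.4}$$

**Proof.** Put $l_0=1$ and $l_{j+1}=l_j+2^{l_j}$. Write

$$\delta_j=2^{-l_j},\qquad Q_j=\delta_j/\delta_{j+1}=2^{2^{l_j}}.$$

Thus $\delta_j\log Q_j=1$. Let $f_j$ be the supremum of the defects of lists of at most $n$ entries contained in some interval $(t,t+\delta_j]\subset(1/2,1]$. If $n\le Q_j$, then $f_j\le2$ by Lemma 4.2.

We show that $f_j\le2+f_{j+1}$ for every $j$. Take a list as in the definition of $f_j$, with $q$ entries. Divide its interval into $Q_j$ half-open intervals of length $\delta_{j+1}$. Let $b$ consist of the entries in the most populated one. Since $\delta_j\le1/2$,

$$|b|\ge\frac q{2Q_j}\ge q\,\delta_{j+1}.$$

Round each of the other entries up to the right endpoint of its small interval. The total increase is at most $q\delta_{j+1}\le|b|$. The rounded list $w$ takes at most $Q_j$ values, so $\Delta(w)\le2$ by Lemma 4.2. Also $\Delta(b)\le f_{j+1}$. The required inequality follows from (3.1).

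Since $l_{j+1}\ge2^{l_j}$ and $Q_j\ge2^{l_j}$, we have $Q_j\ge n$ for $j=\log^*n-1$. Hence $f_0\le2\log^*n$, and Lemma 3.2 gives (5.4). □

As $Q_2=2^{2048}$, the same proof gives the bound $12\alpha$ whenever $n\le2^{2048}$.

In [4] the constraint may depend on the point. The following corollary covers that case.

**Corollary 5.4.** *Suppose that $X$ is divided into $q$ measurable parts, each with its own nonempty totally unimodular constraint, and define $W$ accordingly. Then Theorem 5.3 holds with the bound $4q\alpha\log^*n$. For suitable constraints with $k=2^q$, the error is at least $q\alpha/2$.*

**Proof.** The range $W$ is the sum of the ranges over the parts, and the same holds for the convex hulls. Apply Theorem 5.3 to each part.

For the lower bound, take $q$ unit atoms and index the coordinates by $\zeta\in\{0,1\}^q$. On the $i$th atom allow only the two vectors $(\zeta_i)_\zeta$ and $(1-\zeta_i)_\zeta$. This constraint consists of one equation $v_\zeta-v_0=0$ or $v_\zeta+v_0=1$ for each $\zeta\ne0$, so it is totally unimodular. Every point of $W$ has a coordinate equal to $q$, while $\operatorname{conv}W$ contains the vector with all coordinates $q/2$. □

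We now turn to the problem

$$F_0(S)\longrightarrow\min,\qquad F_i(S)\le0\quad(i=1,\dots,s),\qquad S\text{ admissible}, \tag{5.5}$$

where $F_i(S)=u_i(\mu(S))$. For convex $u_i$ we obtain an approximate multiplier rule in which the atoms also vary.

**Corollary 5.5.** *Let $u_0,\dots,u_s$ be convex and Lipschitz with constant $1$ in the given norm. Let $\rho$ be the bound in (5.1) for $\varphi=0$. If $V$ is totally unimodular and the norm is the maximum norm, we may instead take $\rho=4\alpha\log^*n$. If $S^*$ is optimal in (5.5), then there are $\lambda_0,\dots,\lambda_s\ge0$ with sum $1$ such that, for every admissible $S$,*

$$\sum_{i=0}^s\lambda_iF_i(S^*)\le\sum_{i=0}^s\lambda_iF_i(S)+\rho,\qquad-\rho\le\sum_{i=1}^s\lambda_iF_i(S^*)\le0. \tag{5.6}$$

**Proof.** No $x\in\mu(X)P$ satisfies both $u_0(x)<F_0(S^*)-\rho$ and $u_i(x)<-\rho$ for all $i\ge1$. Otherwise an admissible $S$ with $\|\mu(S)-x\|\le\rho$ would be feasible and better than $S^*$. By convexity and the separation theorem, there are $\lambda_i\ge0$ with sum $1$ such that

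$$\sum_{i=0}^s\lambda_iu_i(x)\ge\lambda_0F_0(S^*)-\rho\qquad(x\in\mu(X)P).$$

Put $x=\mu(S)$ and $x=\mu(S^*)$, and use $F_i(S^*)\le0$ for $i\ge1$. □

**Example 5.6.** Suppose that $N\ge2$ indivisible loads, each of size at most $\alpha$, travel from one origin to one destination in an acyclic network. By Theorem 5.3, any fractional assignment of this traffic can be replaced by one path for each load. A given linear cost does not increase, and the traffic on every arc changes, in either direction, by at most $4\alpha\log^*N$.

**Example 5.7.** Let $Y$ be a doubly stochastic $m\times m$ matrix, $m\ge2$, and prescribe positive coefficients $a_i$ with sum $1$. Theorem 5.3 gives permutation matrices $\Pi_i$ such that every entry of $Y-\sum a_i\Pi_i$ has absolute value at most $4\log^*(m^2)\max_ia_i$.

**Example 5.8.** Require $\mu(S_i\cap S_j)=0$ whenever $ij$ is an edge of a perfect graph on $k\ge2$ vertices. Then $V$ consists of the indicators of its stable sets. For $y\in P$, the vector $\lfloor my\rfloor$ gives weight at most $m$ to every clique. By Lovász's replication lemma [9], it is a sum of $m$ points of $V$. So $\beta_k\le1$ for the maximum norm and $\varphi=0$. By Theorem 5.1, every point of $\operatorname{conv}W$ is within $4(\lceil\log\log k\rceil+4)\alpha$ of $W$ in this norm.

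Two questions are not settled here. We do not know whether $\log^*n$ in Theorem 5.3 can be replaced by a constant. Nor do we know whether the double logarithm in Theorem 5.1 is needed for the maximum norm.

## References

[1] Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu, *Large supports are required for well-supported Nash equilibria*, APPROX/RANDOM 2015, LIPIcs, vol. 40, pp. 78–84.

[2] S. Baum and L. E. Trotter, Jr., *Integer rounding and polyhedral decomposition for totally unimodular systems*, Optimization and Operations Research (Bonn, 1977), Springer, Berlin, 1978, pp. 15–23.

[3] Y. Dinitz, N. Garg, and M. X. Goemans, *On the single-source unsplittable flow problem*, Combinatorica **19** (1999), 17–41.

[4] S. Dorosiewicz, *Optimization problems for set functions*, Int. J. Math. Math. Sci. **26** (2001), no. 6, 371–383.

[5] J. Elton and T. P. Hill, *A generalization of Lyapounov's convexity theorem to measures with atoms*, Proc. Amer. Math. Soc. **99** (1987), 297–304.

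[6] W. Fernandez de la Vega and G. S. Lueker, *Bin packing can be solved within $1+\varepsilon$ in linear time*, Combinatorica **1** (1981), 349–355.

[7] M. Fradelizi, M. Madiman, A. Marsiglietti, and A. Zvavitch, *The convexification effect of Minkowski summation*, EMS Surv. Math. Sci. **5** (2018), 1–64.

[8] A. J. Hoffman and J. B. Kruskal, *Integral boundary points of convex polyhedra*, Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 223–246.

[9] L. Lovász, *Normal hypergraphs and the perfect graph conjecture*, Discrete Math. **2** (1972), 253–267.

[10] S. Morell and M. Skutella, *Single source unsplittable flows with arc-wise lower and upper bounds*, Math. Program. **192** (2022), 477–496.

[11] M. Skutella, *Approximating the single source unsplittable min-cost flow problem*, Math. Program. **91** (2002), 493–514.

[12] R. M. Starr, *Quasi-equilibria in markets with non-convex preferences*, Econometrica **37** (1969), 25–38.

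[13] V. Traub, L. Vargas Koch, and R. Zenklusen, *Single-source unsplittable flows in planar graphs*, arXiv:2308.02651.

[14] D. de Werra, *Equitable colorations of graphs*, Rev. Française Informat. Recherche Opérationnelle **5** (1971), 3–8.

[15] *Single-source minimum-cost unsplittable flow in general directed graphs*, preprint, 2026, arXiv:2612.31717.
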